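# Tensor Completion with the Trace Norm: Relaxing, Learning, and the Price of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times n$ matrix of trace-norm at most $t$ can be learned from $O(t\sqrt n)$ entries, under any sampling distribution, by solving a convex program. For tensors of higher order the same number of entries suffices, but the trace-norm is NP-hard to compute. We ask how many entries a polynomial-time learner needs. We show that $\tilde O(t\sqrt n+t^{4/3})$ entries suffice, for every fixed order and every distribution. Under the standard tensor PCA conjecture, no efficient learner whose sample size is polynomial in the inverse accuracy can improve the exponent $4/3$. Thus efficiency is free, up to logarithms, until $t=n^{3/2}$, and has a polynomial cost beyond that point. The upper bound rests on a version of Latała's inequality for a semidefinite relaxation of the tensor spectral norm. The fourth-moment term of that inequality, which plays no role in matrix completion, turns out to measure the cost of computation.

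**Keywords:** tensor completion, trace-norm regularization, sample complexity, transductive learning, computational-statistical gaps

## 1. Introduction

In tensor completion, one observes some entries of an $n\times\cdots\times n$ array with $k$ indices and must predict others. A rating may depend, for instance, on a user, an item and a context. The natural convex measure of complexity is the trace-norm, and the observed positions are usually far from uniform.

For matrices, this problem was settled by Shamir and Shalev-Shwartz (2014). Bounded matrices of trace-norm at most $t$ can be learned from $O(t\sqrt n)$ entries with no assumption on the distribution, and this is tight. Computation is not an issue there, since the trace-norm ball is described by a semidefinite program. For $k\ge3$, however, the trace-norm is NP-hard to compute (Friedland and Lim, 2018). Tractable relaxations have been analyzed under uniform sampling (Barak and Moitra, 2016; Foster and Risteski, 2019), but to our knowledge the distribution-free cost of using them has not been studied.

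A detail of the matrix proof suggests the answer. For $s$ distinct observed entries, Shamir and Shalev-Shwartz apply an inequality of Latała (2005) and obtain a Rademacher complexity of order at most
$$\frac{t\,(\sqrt n+s^{1/4})}{s}.\tag{1}$$
They then absorb the term $s^{1/4}$, since a matrix has only $n^2$ entries. For tensors this term can dominate. It is not needed statistically, so it looks like slack in the inequality.

We show that Equation (1), with this term kept, is the correct rate for efficient learning at every order. First, we add one linear constraint to the semidefinite program for the matrix trace-norm, and prove that the resulting relaxation satisfies Latała's inequality up to logarithms. This gives an efficient learner with sample size $\tilde O(t\sqrt n+t^{4/3})$. Second, we show that an efficient learner with a better exponent, whatever its method, would solve tensor PCA below its conjectured threshold. In the transductive model the two bounds also match in the accuracy $\epsilon$: the efficient sample complexity is
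$$\min\big\{(t/\epsilon)\sqrt n+(t/\epsilon)^{4/3},\ n^k\big\}$$
up to arbitrarily small powers of $n$, when $t\ge\sqrt n$ and $1/\epsilon$ are fixed positive powers of $n$.

The best efficient bound we can extract from earlier work is $\tilde O(tn^{k/4})$. For $k\ge3$, ours is polynomially smaller whenever that bound is polynomially below $n^k$. Table 1 shows the case $t=n^{k/2}$, the trace-norm of a rank-one sign tensor.

| | $k=2$ | $k=3$ | $k=4$ | any $k\ge3$ |
|---|---|---|---|---|
| unlimited computation | $n^{3/2}$ | $n^2$ | $n^{5/2}$ | $n^{(k+1)/2}$ |
| polynomial time, from earlier bounds | $n^{3/2}$ | $n^{9/4}$ | $n^3$ | $n^{3k/4}$ |
| polynomial time, this paper | $n^{3/2}$ | $n^2$ | $n^{8/3}$ | $n^{2k/3}$ |

Table 1: Distribution-free sample sizes for $t=n^{k/2}$, ignoring logarithms and the dependence on accuracy.

Section 2 fixes the setting, and Section 3 explains what existing arguments give. Section 4 presents the relaxation, which Sections 5 and 6 apply to the inductive and transductive models. Lower bounds are proved in Section 7. Section 8 discusses related work, Section 9 proves the upper bounds, and Section 10 lists open issues.

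## 2. Setting

Fix the order $k\ge2$, let $n\ge2$, and write $I=[n]^k$ for the set of positions. The notation $\lesssim$, $O(\cdot)$ and $\Omega(\cdot)$ hides constants depending only on $k$, and $\tilde O(\cdot)$ also hides powers of $\log n$. A *fiber* is a set of $n$ positions obtained by fixing all coordinates but one. Our upper bounds extend to unequal side lengths by padding with zeros.

A *unit rank-one tensor* is a product $x_1\otimes\cdots\otimes x_k$ of Euclidean unit vectors. The trace-norm $\|\cdot\|_{tr}$ is the norm whose unit ball is the convex hull of these tensors. Its dual is the spectral norm $\|\cdot\|_{sp}$. We write $\|\cdot\|_F$ for the Frobenius norm, and $W_U$ for the tensor equal to $W$ on $U\subseteq I$ and zero elsewhere.

The unknown tensor $X\in[-1,1]^I$ is arbitrary, and we compete with the class
$$\mathcal W_t=\{W\in[-1,1]^I:\|W\|_{tr}\le t\}.$$
The loss $\ell(w,x)$ is efficiently computable, and is convex and $1$-Lipschitz in $w\in[-1,1]$. Lower bounds are for the absolute loss $|w-x|$. A learner may output any tensor $\hat W$. It is *efficient* if it runs in time polynomial in $n$ and the sample size.

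We use the two models of Shamir and Shalev-Shwartz (2014).

- In the *inductive* model, the learner sees $X$ on a sample $S$ of $s$ independent draws from an unknown distribution $\mathcal D$ on $I$. It has *accuracy* $\epsilon$ if its expected risk under $\mathcal D$ exceeds the smallest risk in $\mathcal W_t$ by at most $\epsilon$.
- In the *transductive* model, an arbitrary set $S\subseteq I$ of even size $s$ is split uniformly at random into equal training and test sets. The learner sees $X$ on the training set. It has accuracy $\epsilon$ if its expected average test loss exceeds the smallest average loss of a member of $\mathcal W_t$ on $S$ by at most $\epsilon$.

The *sample complexity* of a learner is the least size from which on it has accuracy $\epsilon$ for all $X$ and all $\mathcal D$, or all $S$.

## 3. Sample Complexity Bounds for the Tensor Trace-Norm

For a class $\mathcal V$ and a sample $S=(e_1,\ldots,e_s)$, the Rademacher complexity is
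$$R_S(\ell\circ\mathcal V)=\frac1s\,\mathbb E\sup_{W\in\mathcal V}\sum_{i=1}^s\sigma_i\,\ell(W_{e_i},X_{e_i}),$$
where the $\sigma_i$ are independent uniform signs. We use it through the following standard fact.

**Theorem 1** *Let $\mathcal V\subseteq[-1,1]^I$ be compact and contain $\mathcal W_t$. A minimizer of the training loss over $\mathcal V$ has accuracy $2\,\mathbb E_SR_S(\ell\circ\mathcal V)$ in the inductive model, and $4R_S(\ell\circ\mathcal V)$ in the transductive model.*

**Proof** It suffices to bound the expected supremum over $\mathcal V$ of the risk, or test loss, minus the training loss. In the inductive model this is symmetrization (Bartlett and Mendelson, 2002). In the transductive model, pair the elements of $S$ at random and let an independent sign orient each pair. Given the pairing, the expected supremum is at most $R_{S'}+R_{S''}$, where $S'$ and $S''$ contain the first and second members of the pairs. Each term is at most $2R_S$ by Jensen's inequality. ∎

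If running time is ignored, the matrix bounds carry over unchanged.

**Theorem 2** *For every sample, $R_S(\ell\circ\mathcal W_t)\lesssim\sqrt{t\sqrt n/s}$. If its positions are distinct, then $R_S(\ell\circ\mathcal W_t)\lesssim t\sqrt n/s$.*

The proof is in Subsection 9.2. Let $\Gamma_S$ denote a tensor with independent uniform signs on a set $S$ and zeros elsewhere. The point is that $\mathbb E\|\Gamma_S\|_{sp}\lesssim\sqrt n$ for every $S$.

To obtain an efficient learner, we need a tractable norm which dominates $\|\cdot\|_{sp}$ and is still small on $\Gamma_S$. Unfolding the tensor into a nearly square matrix gives the bound $O(n^{\lceil k/2\rceil/2})$. Sum-of-squares relaxations give $\tilde O(n^{k/4})$ on a dense random tensor (Hopkins et al., 2015), and hence on $\Gamma_S$ by the contraction principle. This yields the sample size $\tilde O(tn^{k/4})$ quoted above.

Neither bound benefits from $S$ being small. The bounds for uniform sampling do, but they use the randomness of the positions. An arbitrary $S$ may fill a small cube, or a few slices, or overlapping boxes of many shapes, and we need one bound for all of these.

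## 4. A Tractable Relaxation

For $j\in[k]$, write a position as $(a,b,c)$, where
$$a\in A=[n]^{j-1},\qquad b\in B=[n],\qquad c\in C=[n]^{k-j}.$$
Here $[n]^0$ is a single point. Let $W^{(j)}$ be $W$ arranged as a matrix with rows $A\times B$ and columns $C$. Define $\mathcal K_j$ as the set of tensors $W$ for which there are symmetric matrices $P,Q$ with
$$\begin{pmatrix}P&W^{(j)}\\ (W^{(j)})^\top&Q\end{pmatrix}\succeq0,\qquad \operatorname{tr}P\le1,\qquad\operatorname{tr}Q\le1,\tag{2}$$
$$P_{(a,b),(a',b')}=P_{(a,b'),(a',b)}\quad\text{for all }a,a',b,b'.\tag{3}$$
Equation (2) alone is the usual description of the matrix trace-norm ball (Fazel et al., 2001). Equation (3) requires $P$ to equal its partial transpose. We set
$$\mathcal K=\bigcap_{j=1}^k\mathcal K_j,\qquad \|Z\|_{rel}=\max_{W\in\mathcal K}\langle Z,W\rangle,\qquad \mathcal V_t=t\mathcal K\cap[-1,1]^I.$$

A unit rank-one tensor has the form $x\otimes y\otimes z$ with unit vectors indexed by $A,B,C$. It satisfies both conditions with $P=xx^\top\otimes yy^\top$ and $Q=zz^\top$. As $\mathcal K$ is convex, it follows that $\mathcal W_t\subseteq\mathcal V_t$. The set $\mathcal K$ is also symmetric and lies in the Frobenius unit ball, so $\|\cdot\|_{rel}$ is a norm with
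$$\|Z\|_{sp}\le\|Z\|_{rel}\le\|Z\|_F.$$
For $k=2$, the set $\mathcal K$ is exactly the trace-norm ball.

The constraints defining $\mathcal V_t$ have polynomial size and a bounded feasible set. They are strictly feasible at $W=0$, with $P,Q$ small multiples of the identity. The ellipsoid method therefore minimizes the training loss over $\mathcal V_t$ efficiently, to any inverse-polynomial precision. This is our learner.

Our main technical result is the following.

**Theorem 3** *Let $S\subseteq I$ have $s$ elements, at most $M$ of them in any fiber. Then*
$$\mathbb E\|\Gamma_S\|_{rel}\lesssim\big(\sqrt M+s^{1/4}\big)\log^2n.\tag{4}$$
*Moreover, every tensor $Z$ with independent zero-mean entries satisfies*
$$\mathbb E\|Z\|_{rel}\lesssim\left(\max_{\text{fibers }f}\Big(\sum_{e\in f}\mathbb EZ_e^2\Big)^{1/2}+\Big(\sum_{e\in I}\mathbb EZ_e^4\Big)^{1/4}\right)\log^3n.\tag{5}$$

For $k=2$, and without the logarithms, Equation (5) is Latała's inequality. Note that none of the exponents depends on $k$. The proof appears in Subsection 9.1.

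The extra constraint is essential. Take any sign tensor supported on an $m\times m\times m\times1\times\cdots\times1$ box. Each of its matrix unfoldings has rank at most $m$ and Frobenius norm $m^{3/2}$, hence trace-norm at most $m^2$. So for $k\ge3$ and $1\le t\le n^2$, bounding the trace-norms of all unfoldings by $t$ still allows every sign pattern on $\Omega(t^{3/2})$ positions.

## 5. Results for the Inductive Model

An independent sample may contain a position many times. We handle repetitions with the decomposition of Shamir and Shalev-Shwartz (2014), using Equation (5) where they use Latała's inequality.

**Theorem 4** *For every sample of size $s$,*
$$R_S(\ell\circ\mathcal V_t)\lesssim\sqrt{\frac{t\sqrt n+t^{4/3}}{s}}\;\log^2n.$$
*Hence there is an efficient inductive learner with sample complexity $O\big((t\sqrt n+t^{4/3})\,\epsilon^{-2}\log^4n\big)$.*

When $t\le n^{3/2}$, this matches Theorem 2 up to logarithms. That range includes the natural scale $t=n^{3/2}$ for third-order tensors, where relaxing an NP-hard norm therefore costs almost nothing in the worst case.

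## 6. Improved Results for the Transductive Model

Without repetitions the dependence on accuracy improves, and we recover Equation (1).

**Theorem 5** *If $S$ consists of $s$ distinct positions, at most $M\le n$ of them in any fiber, then*
$$R_S(\ell\circ\mathcal V_t)\lesssim\frac{t\,(\sqrt M+s^{1/4})}{s}\,\log^2n.$$
*Hence there is an efficient transductive learner with sample complexity*
$$O\Big(\big((t/\epsilon)\sqrt n+(t/\epsilon)^{4/3}\big)\log^3n\Big).$$

As for matrices, this bound does not need the restriction to $[-1,1]^I$ when the loss is $1$-Lipschitz on the whole line. Theorems 4 and 5 are proved in Subsection 9.2.

## 7. Lower Bounds

The first term of Theorem 5 is necessary for all learners, by the matrix argument (Hazan et al., 2012; Shamir and Shalev-Shwartz, 2014).

**Theorem 6** *Let $t\ge\sqrt n$ and $\epsilon\le1/4$. In both models, every learner has sample complexity $\Omega(\min\{t\sqrt n/\epsilon,\,n^k\})$.*

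**Proof** Choose $q=\min\{\lfloor t/(4\epsilon\sqrt n)\rfloor,n^{k-1}\}$ parallel fibers. Fill them with independent uniform values $\pm4\epsilon$, and let $X$ vanish elsewhere. Then $\|X\|_{tr}\le4\epsilon q\sqrt n\le t$, so $X\in\mathcal W_t$. Any prediction of an unseen entry in these fibers has expected loss at least $4\epsilon$.

Under the uniform distribution on the fibers, $qn/2$ draws leave at least half the mass unseen, so the excess risk is at least $2\epsilon$. In the transductive model, any $S$ contained in the fibers gives excess loss at least $4\epsilon$. ∎

By Theorem 2, the second term can only be justified by a computational assumption. We use the hardness of tensor PCA (Montanari and Richard, 2014). Let $N=m^k$. A *spike* is a tensor $x_1\otimes\cdots\otimes x_k$ with independent uniform $x_i\in\{-1,1\}^m$. Its trace-norm is $\sqrt N$. Let $G$ be a tensor of independent standard Gaussians on $[m]^k$. As is customary for this problem, algorithms may compute with real numbers.

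**Conjecture 7 (Tensor PCA)** *Fix $k\ge3$ and $\eta>0$, and let $\beta=N^{-1/4-\eta}$. No randomized polynomial-time algorithm distinguishes $Y=G$ from $Y=\beta Z_1+G$, where $Z_1$ is an independent spike, with error probabilities tending to zero as $m\to\infty$.*

The conjecture is often stated for a symmetric spike $x^{\otimes k}$. That version implies this one, by restricting to a product of $k$ disjoint index sets and adding noise. It is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky et al., 2019).

The conjecture immediately shows that the fourth-moment term in Equation (5) is unavoidable. In the spiked case, $\|Y\|_{sp}\ge N^{1/4-\eta}/2$ with probability tending to one. So no efficiently computable upper bound on the spectral norm can have expectation $O(N^{1/4-2\eta})$ on $G$. This only limits one method of learning. The next theorem applies to all efficient learners.

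**Theorem 8** *Assume Conjecture 7. Fix $k\ge3$ and $\alpha,\rho,\delta>0$, and let $t=n^\alpha$ and $\epsilon=n^{-\rho}$. In either model, no efficient learner has sample complexity at most*
$$\min\{(t/\epsilon)^{4/3},\,n^k\}\cdot n^{-\delta}$$
*for all large $n$.*

Since $\rho$ may be arbitrarily small, this excludes any sample size $t^{4/3-\Omega(1)}\,\mathrm{poly}(1/\epsilon)$ when $\alpha\le3k/4$.

The difficulty is that the entries of $\beta Z_1$ are tiny, so a learner with modest accuracy may ignore them. We therefore add about $\beta^{-2}$ spikes of our own. The sum is too large to ignore, and the learner cannot tell which summand is the unknown one. Subtracting our spikes from its output then leaves a tensor which is correlated with $Z_1$ and has much less noise than $Y$.

**Proof** Suppose such a learner exists. Decreasing $\delta$ only weakens this supposition, so assume $\delta\le\min\{\rho,1\}$. Set
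$$\kappa=\min\{4(\alpha+\rho)/3,\,k\},\qquad\eta=\frac{\delta}{128k}.$$
We contradict Conjecture 7 for this $\eta$. Given a large $m$, define
$$n=\big\lceil N^{1/(\kappa-\delta/2)}\big\rceil,\quad s=\lfloor n^{\kappa-\delta}\rfloor,\quad r=\lceil\beta^{-2}\rceil,\quad\theta=\epsilon n^{\delta/8},\quad L=\log N.$$
Then $m\le n\le\mathrm{poly}(m)$, $\theta\le1$, $\beta^2r\le2$, and $N\le n^{\kappa-\delta/2}\le2N$. Since $N\le n^k$, we also have
$$\epsilon/\theta\le N^{-16\eta},\qquad s\le2N^{1-64\eta}.\tag{6}$$
Let $\operatorname{clip}$ denote entrywise projection onto $[-1,1]$.

*The test.* Draw independent spikes $Z_2,\ldots,Z_r$, and put $V'=\beta\sum_{i\ge2}Z_i$. Define
$$X=\theta\operatorname{clip}\big((Y+V')/L\big)$$
on the cube $[m]^k\subseteq I$, and $X=0$ elsewhere.

In the inductive model, run the learner on $s$ uniform draws from the cube, and let $U$ be the set of cube positions not drawn. In the transductive model, let $S$ be the cube, with one position removed if $N$ is odd, and let $U$ be the test set. In both cases the sample is large enough for the learner's guarantee, and $|U|\ge N/3$.

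From the output $\hat W$, form $\hat V=L\operatorname{clip}(\hat W/\theta)$ on the cube, and $F=(\hat V-V')_U$. Report a spike if
$$\langle F,Y\rangle>L\|F\|_F.$$

The learner never sees $G_U$. Under either hypothesis, conditionally on all other randomness, $\langle F,G\rangle$ is therefore Gaussian with mean zero and variance $\|F\|_F^2$. Hence
$$|\langle F,G\rangle|\le L\|F\|_F\quad\text{with probability }1-o(1).\tag{7}$$
This proves correctness when $Y=G$. From now on let $Y=\beta Z_1+G$, and write
$$V=\beta\sum_{i=1}^rZ_i,\qquad\Delta=\hat V-V.$$
Then $Y+V'=V+G$ and $F=(\beta Z_1+\Delta)_U$.

*The learner estimates the sum.* Let $\mathcal E$ be the event that all entries of $V$ and $G$ have magnitude at most $L/2$. Hoeffding's inequality and the Gaussian tail bound give $\Pr(\mathcal E^c)\le4Ne^{-L^2/16}$, which is smaller than any power of $1/N$. The quantities in this step have second moments polynomial in $N$. By Cauchy–Schwarz, inserting or removing the indicator of $\mathcal E$ changes their expectations by $o(1)$.

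On $\mathcal E$ we have $X=\theta(V+G)/L$. Also $\theta V/L\in\mathcal W_t$, because its entries are at most $1/2$ in magnitude and
$$\|\theta V/L\|_{tr}\le\frac{\theta\beta r\sqrt N}{L}\le\theta N^{3/4+\eta}\le\epsilon n^{\delta/8}\cdot\frac t\epsilon\, n^{-3\delta/8}\cdot n^{\delta/128}\le t.$$
Clipping $\hat W$ to $[-\theta,\theta]$ does not increase its loss. Comparing it with $\theta V/L$ gives
$$\mathbb E\sum_{e\in U}\big(|\Delta_e-G_e|-|G_e|\big)\le NL\epsilon/\theta+s+o(1).\tag{8}$$
The term $s$ is needed only in the inductive model. There the guarantee concerns the sum over the whole cube, and the drawn positions contribute at least $-s$ in expectation.

Let $\psi(x)=\mathbb E|x-g|-\mathbb E|g|$ for a standard Gaussian $g$. Given $U$, the noise $G_U$ is independent of $\Delta$, so the left side of Equation (8) equals $\mathbb E\sum_{e\in U}\psi(\Delta_e)$. The function $\psi$ is even and vanishes at zero. For $x\ge0$,
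$$\psi'(x)=\Pr(|g|\le x)\ge\tfrac23\min\{x,1\}.$$
Thus $\psi(x)\ge\frac13\min\{x^2,|x|\}$. On $\mathcal E$ we have $|\Delta_e|\le2L$, and so $\Delta_e^2\le6L\,\psi(\Delta_e)$. Together with Equations (6) and (8), this shows that for large $m$,
$$\mathbb E\|\Delta_U\|_F^2\le6L\,(NL\epsilon/\theta+s+1)\le N^{1-8\eta}.\tag{9}$$

*The error cannot single out one spike.* The tensor $\Delta_U$ depends on the spikes only through their sum $V$. Therefore $\mathbb E|\langle\Delta_U,Z_i\rangle|$ is the same for all $i$. Let $\Xi$ be the Gram matrix of $Z_1,\ldots,Z_r$. Its diagonal entries equal $N$, and each off-diagonal entry has second moment $N$. Bounding the off-diagonal part by its Frobenius norm,
$$\mathbb E\|\Xi\|_{sp}\le N+r\sqrt N\le3N^{1+2\eta}.$$
Since $\sum_i\langle\Delta_U,Z_i\rangle^2\le\|\Xi\|_{sp}\|\Delta_U\|_F^2$, two applications of Cauchy–Schwarz give
$$\mathbb E|\langle\Delta_U,Z_1\rangle|=\frac1r\,\mathbb E\sum_{i=1}^r|\langle\Delta_U,Z_i\rangle|\le\sqrt{\frac{\mathbb E\|\Xi\|_{sp}\;\mathbb E\|\Delta_U\|_F^2}{r}}\le\sqrt3\,\beta N^{1-3\eta}.\tag{10}$$

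*Conclusion.* We have
$$\langle F,Y\rangle=\beta^2|U|+\beta\langle\Delta_U,Z_1\rangle+\langle F,G\rangle.$$
The first term is at least $\beta^2N/3$, where $\beta^2N=N^{1/2-2\eta}$. By Equation (9),
$$\mathbb E\|F\|_F\le\beta\sqrt N+N^{1/2-4\eta}\le2N^{1/2-4\eta}.$$
By Markov's inequality and Equation (10), both $L\|F\|_F$ and $\beta|\langle\Delta_U,Z_1\rangle|$ are at most $\beta^2N/12$ with probability $1-o(1)$. Using Equation (7), we then get $\langle F,Y\rangle\ge\beta^2N/6>L\|F\|_F$. The test runs in polynomial time and succeeds under both hypotheses, contradicting Conjecture 7. ∎

## 8. Related Work

The closest work is Shamir and Shalev-Shwartz (2014), from which we take the models, the reduction to a random sign array, and the treatment of repeated entries.

For tensors, Yuan and Zhang (2016) analyze exact trace-norm minimization. Barak and Moitra (2016) introduced the approach of bounding the Rademacher complexity of a sum-of-squares relaxation. Potechin and Steurer (2017) and Foster and Risteski (2019) obtained exact recovery and fast agnostic rates. These completion results concern uniform sampling.

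Tensors whose factors have bounded entries form a smaller class, analogous to the max-norm ball for matrices, and need fewer samples (Ghadermarzy et al., 2017). The corresponding certification problem on an arbitrary support is semi-random XOR refutation, which Abascal et al. (2021) solve with $\tilde O(n^{k/2})$ constraints. Their argument uses that the test vectors are Boolean. The trace-norm requires all unit vectors, including those concentrated on the densest part of the sample.

Several steps in our proof of Theorem 3 come from this literature. Applying Cauchy–Schwarz and rearranging the resulting quartic form is the method of Coja-Oghlan et al. (2007), Barak and Moitra (2016) and Hopkins et al. (2015). Abascal et al. (2021) apply matrix concentration to independent slices, and the variance in Lemma 12 below is a version of their butterfly degree. Splitting a support according to degrees appears there and in Guruswami et al. (2022). The partial transpose is familiar from the separability test of Peres (1996). Our contribution to this argument is the pair of partitions which reduces every support, at every order, to variance $O(s)$.

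For the true spectral norm, the fourth-moment term can be traded for logarithmic terms in the sign and Gaussian cases. See Seginer (2000) for matrices and Boedihardjo (2024) for tensors, and also Bandeira et al. (2024) and Dai and Wang (2026). Under Conjecture 7, such bounds have no efficiently certifiable counterpart for $k\ge3$.

Finally, Daniely et al. (2013) prove computational lower bounds on sample size by turning a learner into a test on unseen data, as we do. Hiding an instance among exchangeable, self-generated ones is a familiar device in average-case reductions. Our number of spikes, slightly above $m^{k/2}$, agrees with the low-degree threshold for tensor decomposition found by Wein (2023).

## 9. Proofs of Upper Bounds

We need two inequalities for random matrices.

**Theorem 9 (Tropp, 2012)** *Let $T$ be a $d_1\times d_2$ matrix with independent uniform signs on a fixed support and zeros elsewhere. If every row and column has at most $D$ nonzero entries, then for all $u\ge0$,*
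$$\Pr(\|T\|_{sp}\ge u)\le(d_1+d_2)\,e^{-u^2/(2D)}.$$

**Theorem 10 (Tropp, 2016)** *For independent zero-mean symmetric $d\times d$ matrices $Y_c$,*
$$\mathbb E\Big\|\sum_cY_c\Big\|_{sp}\lesssim\sqrt{\log(2d)}\;\Big\|\sum_c\mathbb EY_c^2\Big\|_{sp}^{1/2}+\log(2d)\,\Big(\mathbb E\max_c\|Y_c\|_{sp}^2\Big)^{1/2}.$$

### 9.1 Proof of Theorem 3

We begin with Equation (4). Assume $S$ is nonempty, and put $D=\max\{M,\sqrt s\}$. Call a set $R\subseteq I$ *$j$-light* if, in the coordinates $(a,b,c)$ associated with $j$, fixing any two of the three coordinates leaves at most $D$ elements of $R$.

Lemma 11 below partitions $S$ into $S_1,\ldots,S_k$, with $S_j$ being $j$-light. Since $\mathcal K\subseteq\mathcal K_j$ and $|S_j|\le D^2$, Lemma 12 gives
$$\mathbb E\|\Gamma_S\|_{rel}\le\sum_{j=1}^k\mathbb E\max_{W\in\mathcal K_j}\langle\Gamma_{S_j},W\rangle\lesssim\sqrt D\log^2n,$$
which is Equation (4).

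We turn to Equation (5). Let $\sigma\circ Z$ be $Z$ with its entries multiplied by independent signs. By symmetrization, $\mathbb E\|Z\|_{rel}\le2\,\mathbb E\|\sigma\circ Z\|_{rel}$. Condition on a nonzero value of $Z$, and write
$$\mu=\max_e|Z_e|,\qquad\nu_2=\max_f\Big(\sum_{e\in f}Z_e^2\Big)^{1/2},\qquad\nu_4=\Big(\sum_eZ_e^4\Big)^{1/4}.$$
For $0\le i<\lceil k\log_2n\rceil$, let $\mu_i=2^{-i}\mu$ and $J_i=\{e:\mu_i/2<|Z_e|\le\mu_i\}$. The set $J_i$ has at most $(2\nu_4/\mu_i)^4$ elements, and at most $(2\nu_2/\mu_i)^2$ in each fiber. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) and Equation (4) yield
$$\mathbb E_\sigma\|\sigma\circ Z_{J_i}\|_{rel}\le\mu_i\,\mathbb E_\sigma\|\Gamma_{J_i}\|_{rel}\lesssim(\nu_2+\nu_4)\log^2n.$$
The remaining entries have magnitude at most $\mu n^{-k}$, so their Frobenius norm is at most $\mu\le\nu_4$. Summing over $i$,
$$\mathbb E_\sigma\|\sigma\circ Z\|_{rel}\lesssim(\nu_2+\nu_4)\log^3n.$$

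It remains to average over $Z$. Let $v$ and $w$ be the first and second terms in the parentheses of Equation (5). Jensen's inequality gives $\mathbb E\nu_4\le w$. For a fiber $f$, put $\xi_f=\sum_{e\in f}(Z_e^2-\mathbb EZ_e^2)$. Then $\nu_2\le v+(\sum_f\xi_f^2)^{1/4}$. Every position lies in $k$ fibers, so independence gives $\sum_f\mathbb E\xi_f^2\le kw^4$. Hence $\mathbb E\nu_2\le v+k^{1/4}w$, and Equation (5) follows. ∎

**Lemma 11** *The set $S$ can be partitioned into $S_1,\ldots,S_k$ such that $S_j$ is $j$-light.*

**Proof** For $e\in S$, let $N_j(e)$ count the elements of $S$ which agree with $e$ in the first $j$ coordinates. Put $e$ in $S_j$ for the least $j\ge1$ with $N_j(e)\le D$. Such a $j$ exists because $N_k(e)=1$.

Consider $S_j$ in the coordinates $(a,b,c)$. Fixing $(a,b)$ leaves at most $D$ elements, by the choice of $j$. Fixing $(a,c)$ selects a fiber, which holds at most $M\le D$ elements.

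Finally, at most $D$ values of $a$ occur in $S_j$ altogether, which covers the case of fixing $(b,c)$. This is trivial for $j=1$. For $j>1$, each such $a$ is the prefix of more than $D$ elements of $S$, so there are at most $s/D\le D$ of them. ∎

**Lemma 12** *If $R$ is $j$-light and $|R|\le D^2$, then*
$$\mathbb E\max_{W\in\mathcal K_j}\langle\Gamma_R,W\rangle\lesssim\sqrt D\log^2n.$$

**Proof** View $R$ as a family of slices indexed by $c$, each with rows $A$ and columns $B$. A row has at most $n$ elements. For $0\le i\le\log_2n$, collect all rows, from all slices, whose number of elements lies in $[2^i,2^{i+1})$. This partitions $R$ into $O(\log n)$ parts. It suffices to prove the bound $O(\sqrt D\log n)$ for one part $R'$.

Let $s_c$ be the size of slice $c$ of $R'$. Let $d_c(a)$ and $d'_c(b)$ be the sizes of its row $a$ and column $b$. The slice has at most $s_c/2^i$ nonempty rows, so $d'_c(b)\le s_c/2^i$. Since $d_c(a)<2^{i+1}$, for all $a,b$ we have
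$$\sum_cd_c(a)\,d'_c(b)\le2\sum_cs_c\le2D^2.\tag{11}$$

Let $T_c$ be slice $c$ of $\Gamma_{R'}$, as an $A\times B$ matrix. Define independent symmetric matrices, indexed by $A\times B$, by
$$(H_c)_{(a,b),(a',b')}=(T_c)_{a,b'}\,(T_c)_{a',b},$$
and let $H=\sum_cH_c$. We first show that
$$\max_{W\in\mathcal K_j}\langle\Gamma_{R'},W\rangle\le\|H\|_{sp}^{1/2}.\tag{12}$$
Write $\Gamma$ for the unfolding $\Gamma_{R'}^{(j)}$. By Equation (2), there are matrices $U,V$ with $P=UU^\top$, $Q=VV^\top$ and $W^{(j)}=UV^\top$. Therefore
$$\langle\Gamma,W^{(j)}\rangle^2\le\|\Gamma^\top U\|_F^2\,\|V\|_F^2\le\langle\Gamma\Gamma^\top,P\rangle.$$
The matrix $H$ is obtained from $\Gamma\Gamma^\top$ by exchanging the indices $b$ and $b'$. By Equation (3), this exchange leaves $P$ unchanged. So $\langle\Gamma\Gamma^\top,P\rangle=\langle H,P\rangle\le\|H\|_{sp}$, which proves Equation (12).

We now bound the mean of $H$, its variance, and its largest summand.

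*Mean.* The matrix $\mathbb EH_c$ is diagonal, with entry $1$ at $(a,b)$ if $(a,b,c)\in R'$ and $0$ otherwise. Lightness gives $\|\mathbb EH\|_{sp}\le D$.

*Variance.* Multiplying out,
$$(H_c^2)_{(a,b),(a',b')}=(T_cT_c^\top)_{a,a'}\,(T_c^\top T_c)_{b,b'}.\tag{13}$$
Negating row $a$ of $T_c$ preserves both its distribution and $T_c^\top T_c$. If $a\ne a'$, it negates the first factor in Equation (13), so that entry has mean zero. Negating a column gives the same conclusion for $b\ne b'$. The diagonal entries equal $d_c(a)d'_c(b)$. Thus, for $Y_c=H_c-\mathbb EH_c$, Equation (11) implies
$$0\preceq\sum_c\mathbb EY_c^2\preceq\sum_c\mathbb EH_c^2\preceq2D^2\,\mathrm{Id}.$$

*Largest summand.* Equation (13) also shows that $\|H_c\|_{sp}=\|T_c\|_{sp}^2$, so $\|Y_c\|_{sp}\le\|T_c\|_{sp}^2+1$. By lightness, each row and column of $T_c$ has at most $D$ nonzero entries. Theorem 9 and a union bound give
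$$\Pr\big(\max_c\|T_c\|_{sp}^2\ge2Du\big)\le2n^ke^{-u}.$$
Integrating, $(\mathbb E\max_c\|Y_c\|_{sp}^2)^{1/2}\lesssim D\log n$.

Theorem 10, with $d\le n^k$, now yields
$$\mathbb E\|H\|_{sp}\lesssim D+D\sqrt{\log n}+D\log^2n\lesssim D\log^2n.$$
Equation (12) and Jensen's inequality give the required bound for $R'$. ∎

### 9.2 Proofs of Theorems 2, 4 and 5

Let the pair $(\mathcal V,\|\cdot\|)$ be either $(\mathcal W_t,\|\cdot\|_{sp})$ or $(\mathcal V_t,\|\cdot\|_{rel})$. Let $h_e$ be the number of times position $e$ appears in $S$. For a threshold $p>0$, define $Z_e=\sum_{i:e_i=e}\sigma_i$ if $h_e\le p$, and $Z_e=0$ otherwise. We claim that
$$R_S(\ell\circ\mathcal V)\le\frac1{\sqrt p}+\frac ts\,\mathbb E\|Z\|,\tag{14}$$
where the first term may be dropped if no $h_e$ exceeds $p$.

To see this, subtract $\ell(0,X_e)$ from each loss. This does not change $R_S$, and makes all losses at most $1$ in magnitude. Positions with $h_e>p$ then contribute at most
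$$\frac1s\sum_{e:h_e>p}\sqrt{h_e}\le\frac1{\sqrt p}.$$
For the other sample points, the Lipschitz contraction inequality (Meir and Zhang, 2003, Lemma 5) removes the loss. What remains is $\frac1s\mathbb E\sup_{W\in\mathcal V}\langle Z,W\rangle\le\frac ts\mathbb E\|Z\|$.

*Theorem 2.* We use the usual net argument (Tomioka and Suzuki, 2014). The unit sphere has a $1/(2k)$-net of size at most $(1+4k)^n$. The spectral norm of $Z$ is at most twice the maximum of $\langle Z,x_1\otimes\cdots\otimes x_k\rangle$ over net points. Each such inner product is a sum of independent signs whose squared coefficients total at most $p$. Hence
$$\mathbb E\|Z\|_{sp}\le2\sqrt{2pkn\log(1+4k)}.$$
Take $p=s/(t\sqrt n)$ in Equation (14) for a general sample, and $p=1$ for distinct positions. ∎

*Theorem 4.* The entries of $Z$ are independent, with $\mathbb EZ_e^2\le p$ and
$$\sum_e\mathbb EZ_e^4\le3\sum_{e:h_e\le p}h_e^2\le3ps.$$
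Put $\tau=t\log^3n$. Equations (5) and (14) give
$$R_S(\ell\circ\mathcal V_t)\lesssim\frac1{\sqrt p}+\frac{\tau\sqrt{pn}}s+\frac{\tau\,(ps)^{1/4}}s.$$
Let $d=\tau\sqrt n+\tau^{4/3}$ and choose $p=s/d$. Since $\tau\sqrt n\le d$ and $\tau\le d^{3/4}$, each of the three terms is at most $\sqrt{d/s}$. Finally, $d\lesssim(t\sqrt n+t^{4/3})\log^4n$. The sample complexity follows from Theorem 1, solving the convex program to precision $\epsilon/2$. ∎

*Theorem 5.* Take $p=1$, so that $Z=\Gamma_S$, and substitute Equation (4) into Equation (14) without its first term. This is the stated Rademacher bound. As $M\le n$, it is at most $\epsilon/8$ once $s$ exceeds a sufficiently large multiple of
$$(t/\epsilon)\sqrt n\log^2n+(t/\epsilon)^{4/3}\log^{8/3}n.$$
Theorem 1 completes the proof, again with optimization error $\epsilon/2$. ∎

## 10. Discussion

Assuming the tensor PCA conjecture, we have determined the exponent of the efficient, distribution-free sample complexity of the trace-norm at every order. The computational term $t^{4/3}$ overtakes the statistical term $t\sqrt n$ at $t=n^{3/2}$. No bounded $n\times n$ matrix has trace-norm larger than this, which is why the second term never appears in matrix completion.

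Three points remain open. First, the matrix bounds have no logarithmic factors, and we do not know whether Theorem 3 holds without them. Second, our bounds match in $\epsilon$ only in the transductive model. Third, Theorem 8 needs the accuracy to be a negative power of $n$, however small. It does not exclude a learner which beats the exponent $4/3$ at constant accuracy but needs superpolynomially many samples as a function of $1/\epsilon$.
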